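# The Directed Dominating Set Problem: Packing Duality and the Core Percolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A packing of a digraph is a set of vertices no two of which can be dominated by the same vertex. Its size is a lower bound on the size of every dominating set. We determine when this bound is tight for Erdős–Rényi digraphs with $N$ vertices and fixed arc density $\alpha$. The threshold is the point $\alpha_c=1.852\ldots$ at which generalized leaf removal starts to leave an extensive core. For $\alpha<\alpha_c$ the difference between the domination number and the packing number converges to a Poisson variable with an explicit mean. At $\alpha_c$ it is $o(N)$, and for every $\alpha>\alpha_c$ it is of order $N$ with high probability. To prove the last statement we show that a sublinear gap would force the cavity equations to hold, and that they cannot hold where their solution is unstable.

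## 1 Introduction

A dominating set of a digraph $D$ is a vertex set $\Gamma$ such that every vertex outside $\Gamma$ has a predecessor in $\Gamma$. We say that a vertex *dominates* itself and its successors. A *packing* is a vertex set of which no vertex dominates two members. Let $\gamma(D)$ be the minimum size of a dominating set and $\rho(D)$ the maximum size of a packing. The members of a packing need distinct dominators, so the *gap*
$$g(D)=\gamma(D)-\rho(D)$$
is nonnegative. When it vanishes, a packing certifies that a dominating set is minimum.

Habibulla, Zhao and Zhou [1] introduced a generalized leaf removal (GLR) process for this problem. By simulation and mean field theory they found that it solves Erdős–Rényi digraphs up to arc density $1.852$, and leaves an extensive core afterwards. As we shall see, GLR is exact because it implicitly builds a packing along with its dominating set. This suggests a question. Is $1.852$ only the point where one procedure stops finding such certificates, or the point where they cease to exist?

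Let $D(N,\alpha)$ be obtained by joining each pair of $N$ vertices independently with probability $2\alpha/N$ and orienting each edge by a fair coin. Let $(a,\eta)$ be the unique solution in $[0,1]^2$ of
$$a=AB,\qquad \eta=B(1-A),\qquad A=\exp(-\alpha(1-\eta)),\qquad B=\exp(-\alpha a), \tag{1}$$
and put $\zeta=\alpha a$, $\xi=\alpha\eta$ and $\lambda=\zeta+\sqrt{\zeta\xi}$. The functions
$$\varphi(r)=\frac{1+r^2}{1+r}\exp\Big(\frac1{1+r}\Big),\qquad \psi(r)=\ln(1+r^2)+\frac{r^2}{1+r} \tag{2}$$
agree at exactly one $r_c>0$. Their common value there is $\alpha_c=1.852\ldots$

**Theorem.** *Fix $\alpha>0$, let $D=D(N,\alpha)$, and let $N\to\infty$.*

**(i)** *If $\alpha<\alpha_c$, then $g(D)$ converges in distribution to a Poisson variable with mean*
$$\nu=\frac14\ln\frac{(1+\zeta)^2+\zeta\xi}{(1-\zeta)^2-\zeta\xi}-\zeta-\frac{\zeta\xi}{2}.$$

**(ii)** *If $\alpha\le\alpha_c$, then GLR leaves $o(N)$ vertices undominated with high probability. Both $\gamma(D)/N$ and $\rho(D)/N$ converge in probability to $w=1-\eta-\alpha a\eta$.*

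**(iii)** *If $\alpha>\alpha_c$, there is $c=c(\alpha)>0$ such that $g(D)\ge cN$ with high probability.*

Thus $\gamma=\rho$ holds with limiting probability $\exp(-\nu)$ below the threshold, and this probability tends to zero as $\alpha\uparrow\alpha_c$. Above the threshold, no system of reduction rules that preserves $g$, local or not, can shrink the instance to $o(N)$ vertices. Part (ii) confirms, for this ensemble, the belief expressed in [1] that the mean field description is exact when there is no extensive core.

In Sec. 2 we relate GLR to packings and prove (i) and (ii). In Sec. 3 we prove (iii), which is the main result. It concerns all dominating sets and all packings, in a regime where neither optimum is known. The Appendix treats the fixed point equations.

The equality $\gamma=\rho$ was proved for trees by Meir and Moon [2], and for oriented trees by Mojdeh, Samadi and Yero [3], who also treated connected digraphs in which every in-degree is one. Parts (i) and (ii) are analogues of results on leaf removal for matchings [4, 5, 6]. The link between leaf removal and cavity messages is well known [7], and our path count follows Chvátal and Reed [8]. For random hitting sets, Takabe and Hukushima [9] gave replica and numerical evidence that linear programming fails at the leaf removal threshold. We know of no earlier proof of a statement like (iii) for domination. Our proof compares systems that differ by a few vertices, as in [10]. It gains identities by working near an extremum of a perturbed model, an idea used differently by Mourrat [11]. Its last step is related to the long-range frustration of Zhou [12].

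Below, "w.h.p." means with probability tending to one. As in [1], a vertex is *occupied* if it has been put into $\Gamma$, and *observed* if an occupied vertex dominates it. The *Poisson tree* is the local limit of $D(N,\alpha)$. Each of its vertices has, away from the root, independent Poisson$(\alpha)$ numbers of predecessors and successors.

## 2 Generalized Leaf Removal and the Packing Certificate

The *incidence graph* of $D$ has a set-node $s_v$ and an element-node $e_v$ for each vertex $v$. It joins $s_u$ to $e_v$ when $u$ dominates $v$. Its edges are the arcs of $D$ together with the *own edges* $s_ve_v$. A dominating set is a family of set-nodes covering all element-nodes, and a packing is a family of element-nodes no two of which have a common neighbour. Consider two steps, discarding isolated set-nodes as they appear.

* **Singleton step.** If a set-node $s$ has only one neighbour, and this neighbour has another neighbour, delete $s$.
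* **Leaf step.** If an element-node $e$ has only one neighbour $s$, occupy $s$, and delete $s$ and all its neighbours.

A singleton step changes neither optimum. A leaf step lowers both by exactly one, since $s$ lies in every cover, a packing contains at most one neighbour of $s$, and $e$ can be added to any packing of what remains.

The three rules of GLR are made of these steps. Rule 1 occupies an unobserved vertex without predecessors, which is a leaf step. Rule 2 occupies the only predecessor of an unobserved vertex that has no unobserved successor, which is a singleton step followed by a leaf step. Rule 3 deletes the arc from an observed vertex to its only unobserved successor, which is a singleton step.

When GLR halts, apply singleton steps to the nodes $s_v$ of unobserved vertices without unobserved successors. Each such vertex has at least two predecessors. The remaining graph $K$, the *core*, has minimum degree at least two, and its element-nodes are the unobserved vertices. Since both steps preserve the gap, $g(D)=g(K)$.

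### 2.1 Core percolation transition

On each edge of the incidence graph we consider two messages in $\{0,1\}$, subject to
$$m_{e\to s}=\prod_{s'\sim e,\ s'\ne s}n_{s'\to e},\qquad n_{s\to e}=\prod_{e'\sim s,\ e'\ne e}(1-m_{e'\to s}). \tag{3}$$
The values $n=1$ and $m=0$ are *neutral*, and the other two are *blocking*. Start with all messages undetermined. Determine a message as soon as one of its inputs is determined as blocking, or all its inputs are determined as neutral.

**Lemma 1.** *An edge lies in $K$ if and only if neither of its messages is ever determined. Every other edge at a node of $K$ brings that node a determined neutral message.*

*Proof.* We show by induction that every deleted edge has a determined message, and that it brings a neutral message to any surviving endpoint. In a singleton step all other inputs of $s$ are neutral, so $n_{s\to e}=1$. In a leaf step we get in turn $m_{e\to s}=1$, then $n_{s\to e'}=0$ for the other neighbours $e'$ of $s$, and then $m_{e'\to s'}=0$ for their other neighbours $s'$. This completes the induction.

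The first message to be determined on an edge of $K$ would have no blocking input. It would also have an undetermined input, because $K$ has minimum degree two. So there is no such message. ∎

Consider an arc of the Poisson tree. Let $a^-$ be the probability that its message $m$ is determined as $1$, and $a^+$ the probability that it is not determined as $0$. Define $\eta^\pm$ in the same way for $n$. Poisson thinning gives
$$a^\pm=A^\pm B^\pm,\qquad \eta^\pm=B^\pm(1-A^\mp),\qquad A^\pm=\exp(-\alpha(1-\eta^\pm)),\qquad B^\pm=\exp(-\alpha a^\mp). \tag{4}$$
These are the cumulative equations of [1] for Poisson degrees. The following lemma is proved in the Appendix.

**Lemma 2.** *Equations (1) have a unique solution, and $\varphi=\psi$ has a unique positive root. We have $\lambda<1$ for $\alpha<\alpha_c$ and $\lambda>1$ for $\alpha>\alpha_c$. If $\alpha\le\alpha_c$, then $a^+=a^-=a$ and $\eta^+=\eta^-=\eta$.*

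*Proof of (ii).* By Lemma 2 and local convergence, all but $o(N)$ messages are determined w.h.p. Hence $K$ has $o(N)$ nodes, and both $\gamma$ and $\rho$ equal the number of leaf steps up to $o(N)$.

Mark an element-node if all its incoming messages are $1$, and a set-node if at least two of its incoming messages are $1$. In a leaf step at $(e,s)$ we have $m_{e\to s}=1$. So exactly one of $e$ and $s$ is marked, provided the messages entering $s$ are determined. The proof of Lemma 1 shows that a marked node cannot be deleted in any other way. The number of leaf steps is therefore the number of marked nodes, up to $o(N)$.

On the Poisson tree an element-node is marked with probability $AB=a$. A set-node is marked with probability
$$1-B(1-A)-BA-\zeta B(1-A)=1-\eta-a-\zeta\eta .$$
The two probabilities add up to $w$. ∎

### 2.2 The subcritical core

*Proof of (i).* Let $\bar K$ be the undirected graph formed by the arcs that lie in $K$. It has minimum degree at least two.

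Take an inner vertex $v$ of a path in $\bar K$. If both path arcs leave $v$, then $s_v\in K$. If both enter $v$, then $e_v\in K$. Otherwise both nodes lie in $K$. Call these the *path nodes* of $v$. By Lemma 1 no blocking message enters them.

On the Poisson tree, the probability that the other arcs of $v$ produce no blocking message at its path nodes is $B(1-A)=\eta$ in the first case, and $AB=a$ in the other two. Call this the *weight* of $v$. Summing the product of the weights over all orientations, with a factor $\alpha$ for each arc, amounts to taking powers of
$$\mathbf M=\begin{pmatrix}\zeta&\zeta\\ \xi&\zeta\end{pmatrix}. \tag{5}$$
The spectral radius of $\mathbf M$ is $\lambda<1$.

To use these weights in $D$, fix $\lambda'\in(\lambda,1)$, a constant $C_0$ with $C_0\ln(1/\lambda')\ge 2$, and a large depth $d$. Consider a prospective oriented path with vertex set $U$, where $|U|\le\lceil C_0\ln N\rceil$. In $D-U$, let each vertex compute, from its neighbourhood of depth $d$, the messages it would send along a new arc. Call an inner vertex $v$ *open* if its arcs to and from $D-U$, carrying these messages, do not force a blocking message into a path node of $v$.

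W.h.p. the frequencies of the computed messages are within $o(1)$ of their depth-$d$ values on the Poisson tree, simultaneously for all $U$. This follows from local convergence and the bound $\ln N$ on the maximum degree. Given such a $D-U$, the inner vertices are open independently. By Lemma 2, their probabilities of being open are as close to their weights as we wish when $d$ is large.

Suppose the path lies in $\bar K$ and $v$ is not open. The deduction of a blocking message must then fail in $D$. Hence $v$ is joined to $U$ by a path or cycle of length at most $d+3$ that uses no arc of the given path.

The expected number of connected subgraphs with $k$ vertices and $k+j$ edges is at most $(2\alpha\mathrm e)^k(2\alpha k^2)^{j+1}N^{-j}$. So w.h.p. all connected subgraphs on $O(\ln N)$ vertices have bounded excess. Apply this to the path together with its detours, in which every non-open inner vertex has degree at least three. It follows that w.h.p. every such path in $\bar K$ has at most a constant number $C_1$ of non-open inner vertices.

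The expected number of paths on $\ell$ vertices with this property, and with $D-U$ as above, is $O(N\ell^{C_1}\lambda'^{\,\ell})$. We draw three conclusions.

* W.h.p. $\bar K$ has no path on $\lceil C_0\ln N\rceil$ vertices.
* W.h.p. no path in $\bar K$ spans two further edges, since prescribing them costs a factor $O(\ell^4/N^2)$. By considering a longest path in each component, we see that all components of $\bar K$ are cycles.
* The probability of a cycle longer than $L$ is at most $\sum_{\ell>L}O(\ell^{C_1}\lambda'^{\,\ell})+o(1)$.

A cycle of $D$ lifts to the cycle of its path nodes. By Lemma 1 and its proof, the lift is a component of $K$ exactly when all messages entering it from outside are determined as neutral. The trees attached to finitely many short cycles are asymptotically independent Poisson trees, and their messages are almost surely determined at finite depth. By factorial moments, the numbers of core cycles of each length and orientation pattern converge to independent Poisson variables. The total mean for length $\ell\ge3$ is $\operatorname{tr}\mathbf M^\ell/(2\ell)$.

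A cycle with $j$ set-nodes has optima $\lceil j/2\rceil$ and $\lfloor j/2\rfloor$. Thus $g(D)$ counts the core cycles with $j$ odd. Attaching a sign $-1$ to each set-node turns $\mathbf M$ into $\tilde{\mathbf M}=\begin{pmatrix}-\zeta&\zeta\\-\xi&-\zeta\end{pmatrix}$. The limiting mean is therefore
$$\sum_{\ell\ge3}\frac{\operatorname{tr}\mathbf M^\ell-\operatorname{tr}\tilde{\mathbf M}^\ell}{4\ell}=\frac14\ln\frac{\det(I-\tilde{\mathbf M})}{\det(I-\mathbf M)}-\zeta-\frac{\zeta\xi}2=\nu .\qquad∎$$

## 3 Tilted Model and Cavity Messages

We now prove (iii). Adding an arc lowers each of $\gamma$ and $\rho$ by at most one and raises neither. Adding an isolated vertex raises both by one. By the Efron–Stein inequality, $\operatorname{Var}g(D)=O(N)$. It therefore suffices to rule out $\mathbb E\,g(D)=o(N)$ along a subsequence. **We assume this relation throughout the section**, and show that it implies $\lambda\le1$.

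Let $\mathbb P$ be the law of the random digraph $G$ with a Poisson$(N)$ number of vertices and an independent Poisson$(\alpha/N)$ number of arcs on each ordered pair. Loops and repeated arcs do not affect $\gamma$ or $\rho$. We can couple $G$ with $D$ so that they differ in $O(\sqrt N)$ vertices and arcs on average. Hence $\mathbb E\,g(G)=o(N)$ as well.

### 3.1 Tilting by the gap

For $t>0$, let $\mu$ be the probability law with density proportional to $\exp(-t\,g(G))$ with respect to $\mathbb P$.

A *gadget* $T$ is a labelled oriented tree together with labelled *legs*, which are arcs having only one end in the tree. We form $G+T$ by attaching the free ends of the legs to independent uniform vertices of $G$. A *copy* of $T$ in $G$ is a labelled embedding that accounts for all arcs meeting the image of the tree. Digraphs are considered up to isomorphism.

**Lemma 3.** *We can choose $t=t_N\to0$ so that the following hold for every gadget $T$ when $G\sim\mu$.*

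*(a) The number of copies of $T$, divided by $N$, converges in probability to the same constant as under $\mathbb P$. The pair $(G+T,T)$ is within total variation distance $o(1)$ of the pair formed by $G$ and a uniform copy of $T$ in $G$. In particular, the law of $G+T$ is within $o(1)$ of $\mu$.*

*(b) $\mathbb E_\mu[g(G+T)-g(G)]\to0$.*

*Proof.* Let $T$ have $k$ vertices and $\ell$ legs, and let $X_T$ count its copies. Put $\delta=g(G+T)-g(G)$, so that $|\delta|\le k+\ell$. The Mecke formula for the Poisson vertices and arcs gives, for bounded $F$,
$$\frac1{c_TN}\,\mathbb E_\mu\sum_{\text{copies }T'}F(G,T')=\mathbb E_\mu\big[\omega\exp(-t\delta)\,F(G+T,T)\big]. \tag{6}$$
Here $c_T=\alpha^{k-1+\ell}\exp(-2k\alpha)$, and with $y=|V(G)|/N$,
$$\omega=y^\ell\exp\big(-2k\alpha(y-1)-k^2\alpha/N\big).$$
The factor $\omega$ is bounded.

First fix $t$. Under $\mathbb P$, the variables $y$ and $X_T/(c_TN)$ deviate from $1$ by more than any fixed amount only with exponentially small probability. For $X_T$ this follows from the bounded differences inequality, since one arc changes $X_T$ by $O(1)$. By Jensen's inequality the normalizing constant of $\mu$ is at least $\exp(-t\,\mathbb Eg)=\exp(-o(N))$, so the same concentration holds under $\mu$. As $X_T=O(|V(G)|)$, both $\omega$ and $X_T/(c_TN)$ tend to $1$ in $L^1(\mu)$.

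There are countably many gadgets. We may therefore let $t_N\to0$ so slowly that these $L^1$ errors are $o(t_N)$ for each of them. Then (6) gives (a). Taking $F=1$ gives $\mathbb E_\mu\exp(-t\delta)=1+o(t)$, and expanding the exponential gives (b). ∎

From now on $G\sim\mu$.

### 3.2 Additivity of the cavity responses

Let $\gamma(G;I,J)$ be the minimum size of a set that contains $I$ and dominates every vertex outside $J$. Put
$$n(i)=\gamma(G;\{i\},\emptyset)-\gamma(G),\qquad m(j)=\gamma(G)-\gamma(G;\emptyset,\{j\}).$$
Both values lie in $\{0,1\}$. The next lemma is the independence assumption of the cavity method. Here it is a consequence of the small gap.

**Lemma 4.** *If $I$ and $J$ consist of fixed numbers of independent uniform vertices, then w.h.p.*
$$\gamma(G;I,J)-\gamma(G)=\sum_{i\in I}n(i)-\sum_{j\in J}m(j). \tag{7}$$

*Proof.* A *port* is either a uniform vertex $i$ of $G$, or the middle vertex $i$ of a path $\sigma\to i\to j$ in which $\sigma$ and $i$ are new and $j$ is uniform in $G$. Attaching such a path to any digraph raises both $\gamma$ and $\rho$ by exactly one. A *probe* is a port together with one new successor of it. In a dominating set we may always occupy the port instead of this successor. So probes of the first kind at $I$ and of the second kind at $J$ change the domination number to $\gamma(G;I,J)+2|J|$, when these vertices are distinct.

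Take two independent ports, of any kinds, and measure all increments from $G$ with the ports attached. Let $f_1$, $f_2$ and $f_{12}$ be the increments of $\gamma$ when we complete the first probe, the second, or both. Then $f_1,f_2\in\{0,1\}$ and
$$\max(f_1,f_2)\le f_{12}\le1+\min(f_1,f_2).$$
Let $f_1'$ and $f_2'$ be the corresponding increments of $\rho$. Each probe is a gadget, so Lemma 3(b) gives $\mathbb Ef_u'=\mathbb Ef_u+o(1)$ for $u=1,2$.

We use two more gadgets built on these ports.

* Add one new vertex with an arc from each port. This raises $\gamma$ by $\min(f_1,f_2)$. It raises $\rho$ by at most $\min(f_1',f_2')$, since deleting either arc preserves every packing.
* Add new vertices $\sigma_0,v,z_1,z_2$, the arcs $\sigma_0\to v$, $v\to z_1$ and $v\to z_2$, and an arc from port $u$ to $z_u$ for $u=1,2$. This raises $\gamma$ by $1+\min(1,f_{12})$, according to whether $v$ is occupied. It raises $\rho$ by at most $1+\max(f_1',f_2')$, since a packing contains at most one of $\sigma_0,v$ and at most one of $z_1,z_2$.

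Apply Lemma 3(b) to both gadgets and add. We obtain
$$\mathbb E\big[\min(f_1,f_2)+\min(1,f_{12})\big]\le\mathbb E[f_1'+f_2']+o(1)=\mathbb E[f_1+f_2]+o(1).$$
Thus the nonnegative variable $\min(1,f_{12})-\max(f_1,f_2)$ has mean $o(1)$. So the event $f_1=f_2=0<f_{12}$ has probability $o(1)$, and $f_{12}\le f_1+f_2$ w.h.p.

By Lemma 3(a), attaching the first probe changes the law of $G$ by $o(1)$. Hence $\mathbb E[f_{12}-f_1]=\mathbb Ef_2+o(1)$. These variables are bounded integers, so $f_{12}=f_1+f_2$ w.h.p.

In other words, w.h.p. one probe does not change the increment caused by another. By Lemma 3(a) this remains true after any fixed number of probes have been attached. Adding the probes one at a time gives (7). ∎

### 3.3 The limiting messages

Define the *cost* of a family of set-nodes as its size plus the number of uncovered element-nodes. On the incidence graph of a digraph, the minimum cost is $\gamma$.

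We put marks on the incidence graph of $G$. For each edge $se$, first remove that edge. Let $n_{s\to e}$ be the rise in the minimum cost when $s$ is then forced into the family, and let $m_{e\to s}$ be its fall when $e$ is deleted instead. Finally, let $x_s\in\{0,1\}$ indicate a uniformly chosen minimum dominating set.

**Lemma 5.** *Along a subsequence, the marked digraph, rooted at a uniform vertex, converges locally to a marked Poisson tree with the following properties.*

*(a) The messages satisfy (3). Given the ball of any fixed radius about the root and the arcs leaving it, the messages entering the ball along these arcs are independent. They equal $1$ with probability $a$ for messages $m$, and with probability $\eta$ for messages $n$.*

*(b) If all messages entering an element-node $e$ are $1$, then $\sum_{s\sim e}x_s\le1$. If exactly two of them are $0$, coming from $s$ and $s'$, then $x_s+x_{s'}\ge1$.*

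*Proof.* Regard the ball as a gadget $T$ whose legs are the arcs joining it to the rest of the digraph. By Lemma 3(a), $T$ has in the limit the law given by the Poisson tree, and we may replace the rooted digraph by $G+T$.

To minimize the cost on $G+T$, first choose the occupied vertices of $T$ and the set $I$ of outside predecessors to be used. What remains is $\gamma(G;I,J)$, where $J$ consists of the outside successors of the occupied vertices of $T$. By Lemma 4, w.h.p. this reduces the problem to one on the tree $T$. In it, an incoming leg from $i$ can be used at price $n(i)$, and covering the end $j$ of an outgoing leg earns $m(j)$.

The same reduction applies after an edge is removed and a node is forced or deleted. Dynamic programming on the tree now gives (3), with boundary messages $n(i)$ and $m(j)$.

Given $G$, the boundary messages are independent. Their means $\eta_G$ and $a_G$ are the averages of $n(\cdot)$ and $m(\cdot)$ over all vertices. Lemma 4, applied with one more uniform vertex, shows that $(a_{G+T},\eta_{G+T})-(a_G,\eta_G)\to0$ in probability.

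Now let $T$ be the ball of radius zero, consisting of the root $o$ and its Poisson legs. Given $G$, the tree computation shows that $m(o)$ and $n(o)$ in $G+T$ have asymptotic means $AB$ and $B(1-A)$, evaluated at $(a_G,\eta_G)$. On the other hand, $o$ is asymptotically a uniform vertex of $G+T$. So given $G+T$, their asymptotic means are $a_{G+T}$ and $\eta_{G+T}$.

Testing these two descriptions against continuous functions of $(a_G,\eta_G)$ shows that every subsequential limit of this pair solves (1) almost surely. By Lemma 2 the limit is $(a,\eta)$. The marks take finitely many values, so a subsequential local limit exists, and it satisfies (a).

A minimum dominating set restricts to an optimal solution of the tree problem. Splitting the tree at $e$, we see that the values $x_s$ for $s\sim e$ must minimize
$$\sum_{s\sim e}n_{s\to e}\,x_s+\mathbf 1\{x_s=0\text{ for all }s\sim e\}.$$
This gives (b). ∎

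### 3.4 Instability

We work on the limiting tree and suppose, for a contradiction, that $\lambda>1$. We use two standard results.

* The *mass transport principle* [13]. In a local limit of uniformly rooted finite marked graphs, any integrable, isomorphism-invariant transport sends the same expected mass out of the root as into it.
* The *Kesten–Stigum theorem* [14]. For a primitive Galton–Watson process with finitely many types, finite variances and Perron root $\lambda>1$, the size of generation $j$ divided by $\lambda^j$ converges almost surely. The limit has finite positive mean for every initial type.

Call an input of a message *pivotal* if flipping it flips the message. A message on an arc is computed, directly or through an own edge, from the messages entering one vertex along its other arcs. By (3) it has the form
$$m=\prod n'\prod(1-m')\qquad\text{or}\qquad n=\Big(1-\prod n'\Big)\prod(1-m').$$
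In the first form, an additional input of either kind is pivotal with probability $a$. In the second, an additional $m'$ is pivotal with probability $\eta$, and an additional $n'$ with probability $a$. So the mean numbers of pivotal inputs of the two kinds are given by the matrix $\mathbf M$ of (5).

By Lemma 5(a), the iterated pivotal inputs of an arc message form a Galton–Watson process with four types, which record kind and value. A pivotal input $n'$ of $m$ has the same value as $m$. In the other three cases the value is reversed.

After conjugation by the diagonal matrix of type probabilities, each row of the mean matrix contains the corresponding row of $\mathbf M$, with one entry for each kind. Its Perron root is therefore $\lambda$. It is primitive, because its type graph is strongly connected and has cycles of lengths two and three.

For an arc message from node $p$ to node $q$, let $Z_{p\to q}$ be the Kesten–Stigum limit of this process. For a message on an own edge, let $Z_{p\to q}$ be the sum of these limits over its pivotal inputs. Then
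$$Z_{p\to q}=\theta_{pq}\sum_{p'\to p\ \text{pivotal for}\ p\to q}Z_{p'\to p}, \tag{8}$$
where $\theta_{pq}=1/\lambda$ on arcs and $\theta_{pq}=1$ on own edges.

Call an edge a *$c$-edge* if both its messages equal $c\in\{0,1\}$. Call two edges at a node *partners* in any of the following situations.

* The node is an element-node and all its incoming messages are $1$. All its edges are then $1$-edges, and any two of them are partners.
* The node is an element-node with exactly two incoming zeros. These two edges are $0$-edges, and they are partners.
* The node is a set-node with exactly one incoming $1$. That edge is a $1$-edge and the others are $0$-edges. It is a partner of each of the others.

By inspection of (3), if $pq$ is a $0$-edge or a $1$-edge, then the pivotal inputs of $p\to q$ arrive exactly along the partners of $pq$ at $p$. Give such an edge the weight
$$W_{pq}=Z_{p\to q}Z_{q\to p}/\theta_{pq}.$$
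The two factors $Z$ depend on independent subtrees, so the total weight at the root has finite mean. By (8), at either endpoint $p$,
$$W_{pq}=\sum_{pp'\text{ partner of }pq\text{ at }p}Z_{q\to p}Z_{p'\to p}. \tag{9}$$

For $c\in\{0,1\}$ and the root $o$, define
$$Y_c=\mathbb E\sum_{c\text{-edges }s_oe}W_{s_oe}\Big(x_{s_o}-\frac12\Big).$$
Every pair of partners at a set-node consists of one $0$-edge and one $1$-edge. So (9) gives $Y_0=Y_1$.

Now transport each term from the set end of its edge to the element end, and apply (9) there. This gives
$$Y_c=\mathbb E\sum_{\substack{\{se_o,\,s'e_o\}\text{ partners at }e_o\\ \text{both }c\text{-edges}}}Z_{s\to e_o}Z_{s'\to e_o}\,(x_s+x_{s'}-1).$$
By Lemma 5(b), every term of $Y_0$ is nonnegative and every term of $Y_1$ is nonpositive.

With positive probability the root has no successor and exactly three predecessors, each sending $n=1$ with $Z>0$. All messages entering $e_o$ are then $1$. By Lemma 5(b), two of the three predecessors are unoccupied, and this pair contributes a strictly negative term. Hence $Y_1<0\le Y_0$, a contradiction.

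So a sublinear gap implies $\lambda\le1$, and Lemma 2 completes the proof of (iii). ∎

## 4 Conclusion

For Erdős–Rényi digraphs, the core percolation point of GLR is also the threshold for the duality between domination and packing. Up to this point GLR comes within $o(N)$ of both optima. Beyond it, every packing falls short of every dominating set by a linear amount.

This has a consequence for linear programming. The relaxations of the two problems are dual to each other and have a common value $\gamma_f\in[\rho,\gamma]$. For $\alpha<\alpha_c$, both $\gamma-\gamma_f$ and $\gamma_f-\rho$ are bounded in probability. For $\alpha>\alpha_c$, w.h.p. every optimal primal–dual pair has at least $cN$ fractional coordinates, since rounding the primal solution up and the dual solution down gives a dominating set and a packing.

We have not shown that each of the two integrality gaps is linear on its own, and our argument gives no explicit value of $c(\alpha)$. The corresponding question for the random regular digraphs of [1] is not treated here.

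## Appendix: Analysis of the fixed point equations

This appendix proves Lemma 2.

**Uniqueness and stability.** A solution of (1) exists by Brouwer's theorem. Since $a+\eta=B$, it satisfies
$$\ln\zeta+2\zeta+\alpha(1-\exp(-\zeta))=\ln\alpha .$$
The left side is strictly increasing in $\zeta$, so the solution is unique and continuous in $\alpha$. We have $\lambda\le2\alpha$. As $\alpha\to\infty$, the equation gives $\zeta\to0$ and $\alpha\zeta\to\infty$, so $\lambda^2\ge\zeta(\alpha\exp(-\zeta)-\zeta)\to\infty$.

If $\lambda=1$, put $r=\sqrt{\xi/\zeta}$. Then $\zeta=1/(1+r)$, $\xi=r^2/(1+r)$ and $A=1/(1+r^2)$. The equations for $B$ and $A$ become $\alpha=\varphi(r)$ and $\alpha=\psi(r)$.

With $x=1/(1+r)$ we have
$$\varphi'=(1-x-2x^3)\exp(x),\qquad \psi'=\frac{2r}{1+r^2}+1-x^2 .$$
For $r\le\frac12$ we have $\varphi'<0<\psi'$, and for $r\ge\frac12$ we have $\varphi'<1<\psi'$. So $\psi-\varphi$ is strictly increasing. Direct evaluation gives $1.37<r_c<1.38$ and $\alpha_c<1.86$. By continuity, $\lambda-1$ has the sign of $\alpha-\alpha_c$. We also note that $\varphi'$ is increasing, and is positive for $r\ge0.8$.

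**No other solution of (4) for $\alpha\le\alpha_c$.** Put $p=\alpha(\eta^+-\eta^-)/2$, $q=\alpha(a^+-a^-)/2$ and $u=p+q$. Write $A^\pm=A_0\exp(\pm p)$ and $B^\pm=B_0\exp(\pm q)$, and set $z=\alpha A_0B_0$ and $b=\alpha B_0$. Equations (4) become
$$q=z\sinh u,\qquad p=b\sinh q+z\sinh(p-q),$$
$$\alpha=b\exp(z\cosh u),\qquad \alpha=\ln(b/z)+b\cosh q-z\cosh(p-q).$$
If $q=0$, then $p=0$ and we are done. Suppose $q>0$. Since $A_0<1$, we have $b>z$, and hence $p>0$. Put $r=p/q$ and $k=1+r$.

From $\eta^+\le1-\exp(-\alpha)$ we get $2q\le\alpha\exp(-\alpha\exp(-\alpha))$. This bound increases with $\alpha$ and is less than $1.4$ at $\alpha=1.86$. Thus $q<0.7$.

Let $h(x)=\ln(\sinh x/x)$. On $[0,\infty)$ its derivative $h'(x)=\coth x-1/x$ is increasing, concave and at most $x/3$. In particular, $0\le h(y)-h(x)\le(y^2-x^2)/6$ for $0\le x\le y$.

*A lower bound on $\alpha$.* The first two equations give
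$$b=\exp(-h(q))\Big[r-\frac{r-1}{k}\exp\big(h(|p-q|)-h(u)\big)\Big].$$
The inner exponent lies in $[-2rq^2/3,\,0]$. For $r\ge1$ the bracket is at least $(1+r^2)/k$. For $r<1$, Jensen's inequality and $2r\le1+r^2$ show that it is at least $\frac{1+r^2}{k}\exp(-(1-r)q^2/3)$. Since $z\cosh u=1/k+qh'(u)$, we obtain
$$\ln\alpha\ge\ln\varphi(r)+qh'(u)-h(q)-(1-r)_+\,q^2/3 .$$
If $r\ge1$, this gives $\alpha\ge\varphi(r)$, because $qh'(u)\ge qh'(q)\ge h(q)$. So in all cases $r\le r_c$, and $u=kq<1.67$. By concavity $h'(u)\ge u\,h'(1.67)/1.67\ge0.28u$. Therefore
$$\alpha\ge\varphi(r)\exp(\kappa(r)q^2),\qquad \kappa(r)=0.28(1+r)-\frac16-\frac{(1-r)_+}3 . \tag{10}$$

*An upper bound on $\alpha$.* By concavity of $\tanh$,
$$\frac bz=\cosh p\,\Big[r+1+(r-1)\frac{\tanh p}{\tanh q}\Big]\le(1+r^2)\exp(r^2q^2/2).$$
Moreover,
$$b\cosh q-z\cosh(p-q)=rq\coth q-\frac rk\exp\big(h(p)-h(u)-h(q)\big)\le r\Big(1+\frac{q^2}3\Big)-\frac rk\Big(1-\frac{kq^2}3\Big).$$
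The fourth equation now gives
$$\alpha\le\psi(r)+\chi(r)q^2,\qquad \chi(r)=\frac{r^2}2+\frac{2r}3 . \tag{11}$$

*The case $r\le0.8$.* Here $\varphi(r)\ge(2\sqrt2-2)\exp(1/1.8)>1.443$ and $\kappa q^2\ge-0.11$, so (10) gives $\alpha>1.29$. But (11) gives $\alpha\le\psi(0.8)+\chi(0.8)/2<1.28$, a contradiction.

*The case $0.8\le r\le r_c$.* Here $\varphi(r)>1.58$. We also have $1.58\,\kappa>0.41\,\chi$ on $[0.8,1.38]$, since $\kappa$ is concave, $\chi$ is convex, and the inequality holds at both endpoints. By (10) and (11),
$$\alpha-\varphi(r)>0.41\,(\alpha-\psi(r)).$$
On this interval $\varphi'<0.66$ and $\psi'>1.64$, so $\varphi-0.41\psi$ is decreasing. Hence
$$0.59\,\alpha>\varphi(r)-0.41\psi(r)\ge\varphi(r_c)-0.41\psi(r_c)=0.59\,\alpha_c ,$$
which contradicts $\alpha\le\alpha_c$. Thus $p=q=0$, and (4) reduces to (1). ∎
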